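# Asymptotically Exact VC-Dimension of Univariate Decision Trees of Every Structure

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the VC-dimension of a univariate decision tree over $d$ binary features, for every tree structure and every $d$, up to an explicit additive error. For a node $v$, let $r_v$ be the number of features not tested above $v$, and let $h_v$ be the height of its subtree. Put $F=\sum_v\log_2(r_v/h_v)$. We prove that a structure with $N$ nodes has VC-dimension within $N\log_2(1+F/N)+18N$ of $F$. Hence the VC-dimension is $(1+o(1))F$ whenever it is superlinear in $N$. The lower bound comes from a recursion that strengthens the main theorem of Yıldız. The upper bound comes from an encoding that omits the order of the tests along a path. Both bounds extend to $L$-ary trees. For the full tree of height $h$ we also find the next term: the VC-dimension is $(2^h-1)\log_2(d-h+1)+2^{h-1}+o(2^h)$ when $d-h\to\infty$ and $\log\log d=o(2^h)$.**

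***Index Terms*—Learning Theory, VC-Dimension, Decision Trees, Growth Function**

## I. Introduction

A learner that grows a decision tree must decide how much of the tree the data can support. Structural risk minimization [1] makes this decision by weighing training error against the Vapnik-Chervonenkis (VC) dimension. A class of classifiers *shatters* a sample if it realizes every binary labeling of it, and its VC-dimension is the size of the largest shattered sample.

In a univariate decision tree, each internal node tests one feature. Pruning compares trees of different structures, so the class of interest fixes the structure and leaves the features and the leaf labels free. The closest earlier results, for $N$ internal nodes and $d$ features, are the following.

- For binary features, Mansour [2] gives the bounds $\Omega(N)$ and $O(N\log d)$. Simon [3] finds the exact VC-dimension of the union of all structures of bounded rank.
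- Yıldız [4] shows that a single node has VC-dimension $\lfloor\log_2(d+1)\rfloor+1$. The main theorem of [4] states that the VC-dimension of a tree on $d$ features is at least the sum of those of its two subtrees on $d-1$ features.
- Littlestone [5] shatters $N\lfloor\log_2(d/N)\rfloor$ points with disjunctions of $N$ variables, which are computed by path-shaped trees.
- Leboeuf, LeBlanc and Marchand [6], [7] find the exact value for a single node on real features and prove the upper bound $O(N\log(Nd))$. They also bound the growth function for categorical features.

These results leave the dependence on the structure open. The recursion of [4] credits about $\log_2 d$ points to each node with two leaves, and at most one point to any other node. For a full tree this is about half of the upper bound obtained by counting hypotheses. For other structures the ratio between the two bounds is unbounded.

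We show that the governing quantity is

$$F=F(T,d)=\sum_{v}\log_2\frac{r_v}{h_v}. \tag{1}$$

The sum is over the internal nodes of the structure $T$, $r_v$ is $d$ minus the number of nodes above $v$, and $h_v$ is the height of the subtree at $v$. Our main result is that, for every $T$ and every $d$ at least the height of $T$,

$$|\mathrm{VC}(T,d)-F|\le N\log_2(1+F/N)+18N. \tag{2}$$

No constant in (2) depends on the tree, so $N$, $d$ and the structure may vary together in any way.

The proof has three steps. First, we strengthen the recursion of [4] so that the root also contributes points. Second, we turn this recursion into an algorithm and show that its output nearly reaches $F$. Third, we bound the growth function from above. We then generalize (2) to features with $L$ values. Finally, for full trees, we sharpen it by a probabilistic construction.

Section II treats binary features, Section III treats $L$-ary trees, and Section IV treats full trees. Section V concludes.

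## II. VC-Dimension of Decision Trees with Binary Features

All logarithms written $\log$ have base 2. A *structure* $T$ is a rooted ordered binary tree. *Node* means internal node, and $N$ is the number of nodes. The height $h_v$ is the largest number of nodes on a downward path starting at $v$, and leaves have height 0. A *bottom node* is a node of height 1.

A *hypothesis* assigns one of $d$ binary features to each node and a label in $\{0,1\}$ to each leaf. An input goes left when the tested feature is 0. As in [4], no feature is repeated on a root-to-leaf path. We therefore assume that the height of $T$ is at most $d$, which gives $r_v\ge h_v$. Corollary 3 covers repeated features.

We write $\mathrm{VC}(T,d)$ for the VC-dimension of this class. We write $\mathrm{VC}_0(T,d)$ for the largest size of a shattered set that contains the all-zero vector. Both equal 1 for a leaf, and both are nondecreasing in $d$, since zero coordinates can be appended.

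A *signed* hypothesis may also choose, at each node, which value goes left. We prove the lower bounds without signs and the upper bounds with signs, so they hold under both conventions.

### A. Lower Bound

We give the root a private pool of features. The pool is built as in the single-node construction of [4], and using one pool per test goes back to [5]. The all-zero vector lets us do this in an arbitrary tree.

**Theorem 1:** Let $T$ have subtrees $T_L$ and $T_R$. Let $b\ge1$ be an integer such that $d'=d-2^b+1$ is at least the height of each subtree. Then

$$\mathrm{VC}_0(T,d)\ge \mathrm{VC}_0(T_L,d')+\mathrm{VC}_0(T_R,d')+b-1 .$$

*Proof:* Let $X_L,X_R\subseteq\{0,1\}^{d'}$ be largest shattered sets containing $\mathbf 0$ for the two subtrees. Index the other $2^b-1$ features by the nonempty sets $A\subseteq\{1,\dots,b\}$. For $1\le i\le b$, let $\mathbf u_i$ be the vector on these features whose coordinate $A$ is 1 exactly when $i\in A$. Take the sample

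$$\{(\mathbf 0,\mathbf x):\mathbf x\in X_L\}\ \cup\ \{(\mathbf 1,\mathbf x):\mathbf x\in X_R\setminus\{\mathbf 0\}\}\ \cup\ \{(\mathbf u_i,\mathbf 0):1\le i\le b\}.$$

It contains the zero vector and has $|X_L|+|X_R|+b-1$ points.

Given a labeling $y$, put $c=y(\mathbf 0,\mathbf 0)$ and $A=\{i:y(\mathbf u_i,\mathbf 0)\ne c\}$. Every pool feature sends the first group of points left and the second group right. Choose the subtree hypotheses to fit these two groups. The left hypothesis then labels $\mathbf 0$ with $c$. The label that the right hypothesis gives to $\mathbf 0$ can still be chosen freely.

If $A\neq\emptyset$, make this label $1-c$ and test feature $A$ at the root. If $A=\emptyset$, make it $c$ and test any pool feature. In both cases the third group is labeled correctly. ■

Figure 1 optimizes $b$ at every node, in $O(Nd\log(2d))$ steps if computed values are stored. Taking $b$ as large as possible at the bottom nodes and $b=1$ elsewhere gives the bound LB-binary of [4], so LB-pool is never smaller.

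```
VCDimension LB-pool(T, d)
1  if T is a leaf
2      return 1
3  best = 0
4  for each b ≥ 1 with 2^b − 1 ≤ d − height(T) + 1
5      d' = d − 2^b + 1
6      best = max(best, LB-pool(T_L, d') + LB-pool(T_R, d') + b − 1)
7  return best
```

Fig. 1. A recursive lower bound on the VC-dimension of the structure $T$ over $d$ binary features.

Unrolling the recursion shows that LB-pool returns the maximum of $1+\sum_v b_v$ over positive integers $b_v$ such that

$$\sum_{v\in R}(2^{b_v}-1)\le d\quad\text{for every root-to-leaf path }R. \tag{3}$$

For example, take the full tree of height 3 with $d=1000$. The values $b_v=7,8,9$ on its three levels give 60, whereas LB-binary gives 40.

From now on $N\ge1$, and we put $W=\sum_v\log h_v$.

**Theorem 2:** There are positive integers $b_v$ satisfying (3) with

$$\sum_v b_v\ \ge\ F-\min\{N\log(1+F/N),\,W\}-2N .$$

*Proof:* If $F=0$, take all $b_v=1$. Assume $F>0$.

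Suppose that $z_v\ge0$ are real numbers whose sum is at most $d-\ell$ on every root-to-leaf path with $\ell$ nodes. Then $b_v=\lfloor\log(2+z_v)\rfloor$ is positive and satisfies (3), and $b_v\ge\log(1+z_v)-1$. We give two choices of $z_v$.

Put $s_v=r_v-h_v\ge0$. Consider a root-to-leaf path with $\ell$ nodes and let $s=d-\ell$. Each node $v$ on this path has $s_v\le s$, and the heights $h_v$ along it are distinct positive integers.

For the first choice, let $\epsilon=N/(N+F)$. Put $z_v=\epsilon(s_v/h_v)^{1-\epsilon}$ if $s_v\ge h_v$, and $z_v=0$ otherwise. The sum along the path is at most

$$\sum_{j=1}^{s}\epsilon(s/j)^{1-\epsilon}\le \epsilon s^{1-\epsilon}\int_0^s t^{\epsilon-1}\,dt=s .$$

In both cases of the definition,

$$2+z_v\ge 1+\epsilon(s_v/h_v)^{1-\epsilon}\ge\epsilon(1+s_v/h_v)^{1-\epsilon}=\epsilon(r_v/h_v)^{1-\epsilon}.$$

Since $b_v\ge\log(2+z_v)-1$ and $\epsilon F\le N$, we obtain

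$$\sum_v b_v\ge(1-\epsilon)F-N\log(1/\epsilon)-N\ge F-N\log(1+F/N)-2N.$$

For the second choice, put $z_v=s_v/(h_v(h_v+1))$. The sum along the path is at most $s\sum_{j\ge1}1/(j(j+1))=s$. Also $1+z_v\ge r_v/(2h_v^2)$, so $\sum_v b_v\ge F-W-2N$. ■

### B. Upper Bound

Counting hypotheses gives an upper bound of about $\sum_v\log r_v=F+W$, which can be far larger than $F$. The excess $W$ pays for the order of the tests along paths. The following lemma lets us record a few counts in place of that order. It is a form of the known fact that an acyclic orientation of a hypergraph is determined by its in-degrees (see [8]). We include the proof.

**Lemma 1:** Given an ordering of finite sets $A_1,\dots,A_k$, assign each point of their union to the first set that contains it. If two orderings assign the same number of points to each $A_i$, then they give the same assignment.

*Proof:* Let $\alpha$ and $\alpha'$ be the two assignments, and let $\pi(i)$ be the place of $A_i$ in the first ordering. Then $\pi(\alpha(x))\le\pi(\alpha'(x))$ for every point $x$. Since the counts agree, the two sides have the same sum over $x$. So equality holds for every $x$. ■

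**Theorem 3:** On any sample of $m$ points, the signed hypotheses with structure $T$ realize at most

$$2^{F}\left(2^{12}(1+m/N)\right)^N$$

labelings.

*Proof:* We use the standard decomposition of a tree into longest paths. At each node, select a child of largest height. The selected edges divide $T$ into $N+1$ downward paths, which we call *strands*. Each strand $P$ ends at a leaf and has $k_P\ge0$ nodes. The unselected child of a node $v$ is the root of the *side subtree* of $v$ and the top of the *side strand* of $v$.

If $k_P\ge1$, let $r_P$ be the value of $r_v$ at the top of $P$, and put $t_P=\lceil\log r_P\rceil$. Along $P$ the heights are $k_P,\dots,1$, and the values $r_v$ are $r_P,\dots,r_P-k_P+1$. Hence

$$2^F=\prod_{P:\,k_P\ge1}\binom{r_P}{k_P}. \tag{4}$$

We will also use that, for $1\le k\le r$,

$$\prod_{j=0}^{k-1}\frac r{r-j}\le\frac{k^k}{k!}\le e^k. \tag{5}$$

*Encoding.* For a subset $S'$ of the sample, define its *column list* as follows. First come the restrictions to $S'$ of the features that are not constant on $S'$, in order of index. They are followed by infinitely many zero columns. This list depends only on $S'$.

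Fix a hypothesis, and let $S_P$ be the set of sample points that reach the top of $P$. The features tested above $P$ are constant on $S_P$. So, if $k_P\ge1$, the other $r_P$ features can be matched with the first $r_P$ columns of the list of $S_P$ in such a way that, on $S_P$, each feature equals its column or the complement of its column.

Each node $v$ of $P$ therefore has a position $i_v\le r_P$ and a bit $\sigma_v$ with the following property: a point that reaches $v$ stays on $P$ exactly when its entry in column $i_v$ is $\sigma_v$. The positions on one strand are distinct.

We attach two more numbers to $v$. Let $Q$ be its side strand.

- $c_v$ is the number of sample points that reach the leaf of $Q$.
- $\delta_v$ is $t_P-t_Q\ge0$ if $k_Q\ge1$, and 0 otherwise.

The *description* of $P$ begins with $k_P$, the label of its leaf, and the set $I_P=\{i_v:v\in P\}$. Then, for each node $v$ of $P$ **in increasing order of $i_v$**, it gives $(\sigma_v,c_v,\delta_v)$ followed by the description of the side strand of $v$. The order of the nodes along $P$ is not recorded. The description of the hypothesis is that of the root strand.

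*Decoding.* We claim that $S_P$ and the description of $P$ determine the labeling of $S_P$. We use induction on the length of the description.

These data determine the sets

$$A_v=\{\mathbf x\in S_P:\text{the entry of }\mathbf x\text{ in column }i_v\text{ is not }\sigma_v\}.$$

A point leaves $P$ at the first node $v$ for which $A_v$ contains it. The number of points that leave at $v$ is $c_v$ plus the sum of all $c_u$ in the description of its side strand. Indeed, each leaf of the side subtree ends the side strand of exactly one node, which is $v$ or a node of that subtree.

By Lemma 1, these numbers determine the set of points that leave at each $v$. The labels of those points are determined by induction. All other points of $S_P$ receive the label of the leaf of $P$. This proves the claim, so it suffices to count descriptions.

*Counting.* We first bound the $\delta_v$. The last node of a strand is a bottom node, so its $\delta_v$ is 0. For $j<k_P$, the $j$-th node of $P$ has $\delta_v\le1+\log\frac{r_P}{r_P-j}$. By (5), $\sum_v\delta_v\le(1+\log e)N\le2.5N$.

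List the entries of each kind in their order of appearance in the description.

- The $k_P$ are $N+1$ nonnegative integers with sum $N$. There are at most $\binom{2N}N\le4^N/2$ choices, and they determine how the description is nested.
- The leaf labels and the bits $\sigma_v$ have $2^{N+1}\cdot2^N$ choices.
- The $c_v$ have sum at most $m$, giving at most $\binom{m+N}N\le(e(1+m/N))^N$ choices.
- The $\delta_v$ have at most $(3.5e)^N\le10^N$ choices. Together with the nesting and $d$, they determine every $t_P$.
- Once the entries above are fixed, each $I_P$ is a $k_P$-subset of $\{1,\dots,2^{t_P}\}$. By (5), $\binom{2^{t_P}}{k_P}\le(2r_P)^{k_P}/k_P!\le(2e)^{k_P}\binom{r_P}{k_P}$. By (4), the sets $I_P$ have at most $(2e)^N2^F$ choices in all.

The product is at most $2^F(320e^2(1+m/N))^N$, and $320e^2<2^{12}$. ■

### C. The Main Theorem

**Theorem 4:** For every structure $T$ with $N\ge1$ nodes and height at most $d$,

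$$F-N\log(1+F/N)-2N\ \le\ \mathrm{VC}(T,d)\ \le\ F+N\log(1+F/N)+18N .$$

Moreover, $|\mathrm{VC}(T,d)-F|\le W+2N$.

*Proof:* Both lower bounds follow from Theorems 1 and 2.

For $x,z\ge0$ we have the implication

$$x\le z+\log(1+x)\quad\Longrightarrow\quad x\le z+\log(1+z)+2. \tag{6}$$

To see this, put $x_0=z+\log(1+z)+2$. Then $1+x_0<4(1+z)$, so $x_0-\log(1+x_0)>z$. The function $x-\log(1+x)$ is increasing for $x\ge1$, and (6) follows.

If $m$ points are shattered, Theorem 3 gives the premise of (6) with $x=m/N$ and $z=F/N+12$. Since $\log(1+z)\le\log(1+F/N)+4$, the first upper bound follows.

For the second, there are $\prod_v r_v=2^{F+W}$ assignments of features and $2^{N+1}$ assignments of labels. Signs at bottom nodes are redundant, so at most $2^{N-1}$ sign patterns matter. The class therefore has at most $2^{F+W+2N}$ functions. ■

**Corollary 1:** Along any sequence of pairs $(T,d)$ with $\mathrm{VC}(T,d)/N\to\infty$, both $\mathrm{VC}(T,d)$ and the output of LB-pool are $(1+o(1))F$. In particular, if $d\to\infty$ and $T$ has height $d^{o(1)}$, then $\mathrm{VC}(T,d)=(1+o(1))N\log d$.

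*Proof:* By Theorem 4, $\mathrm{VC}(T,d)/N\to\infty$ if and only if $F/N\to\infty$. In that case the errors in Theorems 2 and 4 are $o(F)$. If $T$ has height $h$ and $v$ has $p$ nodes above it, then $d\ge r_v/h_v\ge(d-p)/(h-p)\ge d/h$. Thus $N\log(d/h)\le F\le N\log d$. ■

Tall trees can behave differently. Take a path of $k$ nodes, place a bottom node at each of its $k+1$ free child positions, and let $d=k+1$. Then $F=\log k!$, so the VC-dimension is $k\log k+O(k\log\log k)$. This is asymptotically half of $N\log d$.

**Corollary 2:** For full trees, $|\mathrm{VC}(T,d)-F|\le3N$. If $T$ is uniformly random among the structures with $N$ nodes, the expectation of $\sup_d|\mathrm{VC}(T,d)-F|$ is $O(N)$.

*Proof:* A full tree of height $h$ has $W\le\sum_{j=1}^h2^{h-j}(j-1)\le N$.

Let $C_j=\Theta(4^j(j+1)^{-3/2})$ be the Catalan numbers. In a random structure, the expected number of nodes whose subtree has $j$ nodes is

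$$C_j\,(N-j+1)\,C_{N-j}/C_N=O\!\left(N^{3/2}j^{-3/2}(N-j+1)^{-1/2}\right).$$

Such a node has height at most $j$. Multiplying by $\log j$ and summing over $j$ gives $\mathbb E\,W=O(N)$. ■

The model of [6], [7] allows both signs and repeated features. To cover it, call $T'$ a *contraction* of $T$ if it is obtained by replacing, zero or more times, the subtree at a non-root node by one of its two subtrees.

**Corollary 3:** Allow signs and repeated features, and let $T$ have any height. The VC-dimension over $d$ binary features lies between

$$\max_{T'}\,[F'-N'\log(1+F'/N')-2N']\quad\text{and}\quad\max_{T'}\,[F'+N'\log(1+F'/N')+21N'].$$

Here $T'$ ranges over the contractions of $T$ of height at most $d$, $N'$ is the number of nodes of $T'$, and $F'=F(T',d)$.

*Proof:* A repeated test has a forced outcome, so it can be contracted. Conversely, any non-root node can be bypassed by repeating the feature of the root with a suitable sign. The class is therefore the union of the signed classes of the structures $T'$, which gives the lower bound.

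There are at most $4^j$ structures with $j$ nodes, and $\sum_{j\ge1}4^j8^{-j}=1$. So if $m$ points are shattered, some $T'$ realizes at least $8^{-N'}2^m$ labelings. Now apply Theorem 3 and (6) with $z=F'/N'+15$. ■

## III. Generalization to L-ary Decision Trees

Now let every feature take values in $\{0,\dots,L-1\}$, and let every node have one child for each value. Features are again not repeated along a path. We define $F$ by (1), and write $\Lambda=(L-1)N+1$ for the number of leaves.

**Theorem 5:** For every $L\ge2$ and every $L$-ary structure $T$ of height at most $d$,

$$|\mathrm{VC}(T,d)-\Lambda-F|\le N\log(1+F/N)+N(3\log L+14).$$

In particular, $\mathrm{VC}(T,d)=(1+o(1))(\Lambda+F)$ whenever $L+F/N\to\infty$.

*Proof:* For the lower bound, apply the construction of Theorem 1 to the subtrees $T_0$ and $T_1$. For each $j\ge2$, add a shattered set of $T_j$ with all pool features equal to $j$. This gives

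$$\mathrm{VC}_0(T,d)\ge\sum_{j=0}^{L-1}\mathrm{VC}_0(T_j,d-2^b+1)+b-1.$$

Hence $\mathrm{VC}(T,d)\ge\Lambda+\sum_v(b_v-1)$ whenever (3) holds. The proof of Theorem 2 does not use the number of children, so $\mathrm{VC}(T,d)\ge\Lambda+F-N\log(1+F/N)-3N$.

For the upper bound, we adapt the proof of Theorem 3. There are now $\Lambda$ strands, and each node has $L-1$ side strands. The description changes as follows.

- If the feature at $v$ is constant on $S_P$, rename its values so that the constant is 0. It then equals its zero column.
- The value $\sigma_v$ that keeps a point on $P$ lies in $\{0,\dots,L-1\}$. The side strands of $v$ are described in the order of their values.
- The number $c_v$ counts the points that reach the leaf of any side strand of $v$.
- One number $\delta_v$ still suffices, because all side strands $Q$ of $v$ with $k_Q\ge1$ have the same $r_Q$. We put $\delta_v=0$ if there is no such strand.

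Lemma 1 again determines the points that leave $P$ at $v$, and column $i_v$ distributes them among the side subtrees. So the description determines the labeling.

The $k_P$ now have at most $\binom{LN}{N}\le(eL)^N$ choices, the labels have $2^\Lambda$, and the $\sigma_v$ have $L^N$. The other counts are unchanged. Since $20e^3<2^9$, at most $2^{\Lambda+F}(2^9L^2(1+m/N))^N$ labelings of $m$ points are realized.

Apply (6) with $z=(F+\Lambda)/N+2\log L+9$. Since $\Lambda/N\le L$, we have $1+z\le7L(1+F/N)$, and the upper bound follows. ■

## IV. A Sharper Formula for Full Decision Trees

We return to binary features. Let $T_h$ be the full structure of height $h$, with $N=2^h-1$ nodes. The lower bound of [4] for this structure is $2^{h-1}(\lfloor\log(d-h+2)\rfloor+1)$. Corollary 2 locates its VC-dimension within $O(N)$. We now find the term of order $N$.

**Theorem 6:** Let $q=d-h+1\ge4$. With an absolute implied constant,

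$$\mathrm{VC}(T_h,d)=N\log q+2^{h-1}+O\!\left(\frac{N}{(\log q)^{1/8}}+\log\log q\right).$$

Private pools lose a constant number of points per node, which is too much here. We therefore let the lowest levels of the tree share one pool of random features. Two lemmas prepare the proof.

In these lemmas, feature values and labels are $\pm1$. Fix $g\ge1$ and put $K=2^g-1$. A hypothesis $f$ on $T_g$ is *read-once* if its $K$ nodes test distinct features and the two leaves of each bottom node have opposite labels. For a subset $J$ of its features, let $f_J(\mathbf x)=\mathbb E[f\mid\mathbf x_J]$ under the uniform distribution. Negating all features of the bottom nodes negates $f$ and every $f_J$. In particular, $\mathbb Ef=0$.

**Lemma 2:** (a) Two distinct read-once hypotheses disagree on at least a $4^{-g}$ fraction of the inputs. (b) If $J$ is a proper subset of the features of a read-once $f$, then $\mathbb Ef_J^2\le|J|/2^g$.

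*Proof:* (a) By induction, a read-once hypothesis depends on all of its features. Let $g\ge2$. Fixing the root feature leaves a function of $(K-1)/2$ features. Fixing a feature in one subtree leaves a function that depends on the root feature and on all $(K-1)/2$ features of the other subtree. So the function determines the root feature and, by induction from the evident case $g=1$, the whole hypothesis.

Two distinct read-once hypotheses thus disagree at some input. They also disagree on the whole subcube fixed by the at most $2g$ features that they test on this input.

(b) Put $w=2^g\,\mathbb Ef_J^2$. If $J$ contains all the features of $f$, then $w=|J|+1$. We show by induction that $w\le|J|$ otherwise. For $g=1$ we have $J=\emptyset$ and $w=0$.

For $g\ge2$, define $J_L,J_R,w_L,w_R$ in the two subtrees. If the root feature is in $J$, then $w=w_L+w_R$. At most one subtree has all its features in $J$, so $w\le|J_L|+|J_R|+1=|J|$.

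If the root feature is not in $J$, then $f_J$ is the average of two independent functions of mean zero, so $w=(w_L+w_R)/2$. In all cases $w_L\le2|J_L|$ and $w_R\le2|J_R|$, so $w\le|J|$. ■

We use Janson's version of Suen's inequality [9]. Consider finitely many events $G_i$ indexed by the vertices of a graph. Suppose that any two disjoint families of these events with no edge between them are independent. Put

$$\mu=\sum_i\Pr(G_i),\qquad \Delta=\sum_{\{i,j\}:\,i\sim j}\Pr(G_i\cap G_j),\qquad \delta=\max_i\sum_{j\sim i}\Pr(G_j).$$

Then

$$\Pr(\text{no }G_i\text{ occurs})\le\exp\left(-\min\left\{\frac{\mu^2}{8\Delta},\frac{\mu}{6\delta},\frac\mu2\right\}\right). \tag{7}$$

Before applying (7), we truncate a likelihood ratio, as is usual in soft-covering arguments in information theory [10].

**Lemma 3:** There is an absolute constant $D_0$ such that, if $D\ge D_0$, $\lambda=\log D$ and $2\le2^g\le\lambda^{1/7}$, then

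$$\mathrm{VC}(T_g,D)\ge m:=\lfloor K\lambda+2^{g-1}-3\log\lambda\rfloor .$$

*Proof:* All estimates below hold for large $D$, uniformly in $g$. We have $\lambda/2\le m\le2^g\lambda$. The number $M$ of read-once hypotheses is at least $\frac12D^K2^{2^{g-1}}$, so $M2^{-m}\ge\lambda^3/2$. Put $B=2^{\lambda/2^{g+1}}\ge2^{\lambda^{6/7}/2}$.

Draw $\mathbf x^{(1)},\dots,\mathbf x^{(m)}$ independently and uniformly from $\{\pm1\}^D$, and fix a labeling $y\in\{\pm1\}^m$. For a read-once $f$, let $G_f$ be the event that $f$ fits $y$ and that

$$\prod_{t=1}^m\left(1+y_tf_J(\mathbf x^{(t)})\right)\le(D/B)^{|J|} \tag{8}$$

for every nonempty proper subset $J$ of its features.

*Single events.* The probability that $f$ fits $y$ is $2^{-m}$. Condition on this event and fix $J$. The variables $Z_t=\log(1+y_tf_J(\mathbf x^{(t)}))$ are independent. They lie in $[1-K,1]$, because $(1+y_tf_J(\mathbf x^{(t)}))/2$ is a positive conditional probability and a multiple of $2^{-K}$.

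By the negation symmetry, the product $ff_J$ has the same distribution given $f=1$ as given $f=-1$. Hence $\mathbb EZ_t=\mathbb E\,\phi(f_J)$, where the right side is an unconditional expectation and

$$\phi(z)=\tfrac12\left[(1+z)\log(1+z)+(1-z)\log(1-z)\right]=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)\ln2}.$$

The coefficients are positive and sum to $\phi(1)=1$, so $\phi(z)\le z^2$ on $[-1,1]$. By Lemma 2(b),

$$\mathbb E\sum_tZ_t\le m|J|/2^g\le|J|\left(\lambda-\lambda/2^g+1/2\right).$$

If (8) fails, then $\sum_tZ_t$ exceeds its mean by at least $\tau=\lambda/2^{g+2}$. By Hoeffding's inequality [11], this has probability at most $\exp(-2\tau^2/(mK^2))\le\exp(-\lambda^{2/7}/8)$. There are at most $2^{\lambda^{1/7}}$ sets $J$. Therefore

$$2^{-m-1}\le\Pr(G_f)\le2^{-m},\qquad \mu\ge M2^{-m-1}\ge\lambda^3/4 .$$

*Pairs of events.* Join $f$ and $f'$ when they share a feature. This graph has the independence property required for (7). The number of $f'$ sharing at least $j$ features with a given $f$ is at most $M\binom Kj(K/D)^j\le M(K^2/D)^j$. In particular, $\delta\le2\mu K^2/D$.

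Suppose that the set $J$ of shared features has size $j$, where $1\le j<K$. Given the sample columns in $J$, the events $G_f$ and $G_{f'}$ are independent. The conditional probability that $f'$ fits $y$ is $2^{-m}$ times the left side of (8) for $f'$ and $J$. If that inequality fails, $G_{f'}$ does not occur. Thus

$$\Pr(G_f\cap G_{f'})\le\Pr(G_f)\,2^{-m}(D/B)^j.$$

For fixed $f$, these pairs contribute at most

$$\Pr(G_f)\,M2^{-m}\sum_{j\ge1}(K^2/B)^j\le\Pr(G_f)\cdot4\mu K^2/B .$$

At most $K!\,2^K$ hypotheses $f'\ne f$ use the same features as $f$. Both $f$ and $f'$ have mean zero, so by Lemma 2(a) they both take a prescribed value with probability at most $(1-4^{-g})/2$. Hence

$$\Pr(G_f\cap G_{f'})\le2^{-m}e^{-m/4^g}\le2\Pr(G_f)\,e^{-\lambda^{5/7}/2}.$$

Since $K\le\lambda^{1/7}$, these pairs contribute at most $\Pr(G_f)$ in total. Summing over $f$ gives $\Delta\le\mu+4\mu^2K^2/B$.

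*All labelings.* The minimum in (7) is at least

$$\min\left\{\frac{\mu}{16},\ \frac B{64K^2},\ \frac D{12K^2}\right\}\ge\frac{\lambda^3}{64}.$$

So the probability that some labeling is not realized is at most $2^me^{-\lambda^3/64}$. This is less than 1, because $m\le\lambda^{8/7}$. Some sample of $m$ points is therefore shattered. ■

*Proof of Theorem 6:* Given the features above it, a bottom node computes at most $2q+2$ functions, and a node of height $j\ge2$ has $q+j-1$ choices of feature. Thus

$$\mathrm{VC}(T_h,d)\le2^{h-1}\log(2q+2)+\sum_{j=2}^h2^{h-j}\log(q+j-1)=N\log q+2^{h-1}+O(N/q).$$

For the lower bound we may assume that $q$ exceeds a large absolute constant, since otherwise the error term absorbs both main terms. Complementing a feature preserves the class of a full tree, because the two subtrees at each node have the same structure. Hence $\mathrm{VC}_0=\mathrm{VC}$ for full trees.

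Put $\lambda=\log q$, and let $g$ be the largest integer with $2^g\le(\lambda-1)^{1/7}$. If $h\le g$, apply Lemma 3 to $T_h$ with $D=q\le d$. This gives the result.

Otherwise, apply Theorem 1 at every node of height $g+j$, for $1\le j\le h-g$, with

$$b_j=\lfloor\log(2+q2^{-g-j})\rfloor\ge\lambda-g-j-1 .$$

Along a path, these nodes use at most $h-g+q2^{-g}$ features. At least $D=\lceil q(1-2^{-g})\rceil$ features remain for each of the $2^{h-g}$ subtrees of height $g$. Since $D\ge q/2\ge g$, the hypotheses of Theorem 1 and Lemma 3 hold. Also $K\log D\ge K\lambda-2$, where $K=2^g-1$. Therefore

$$\begin{aligned}\mathrm{VC}(T_h,d)&\ge2^{h-g}\left(K\lambda+2^{g-1}-3\log\lambda-3\right)+\sum_{j=1}^{h-g}2^{h-g-j}(\lambda-g-j-2)\\&=N\lambda+2^{h-1}-O(2^{h-g}\log\lambda).\end{aligned}$$

Finally, $2^{-g}\log\lambda=O(\lambda^{-1/8})$ by the choice of $g$. ■

## V. Conclusion

For a univariate decision tree with binary features, the sum $F=\sum_v\log_2(r_v/h_v)$ gives the VC-dimension with leading constant one whenever the VC-dimension is superlinear in the number of nodes. This holds uniformly over all structures and numbers of features, and the algorithm LB-pool attains it. For $L$-ary trees, the number of leaves is added to $F$. For full trees, the term of order $N$ is also determined when $d-h\to\infty$ and $\log\log d=o(N)$.

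For full trees, and on average over all structures, the error of the formula is $O(N)$. For an arbitrary structure we have bounded it by $N\log_2(1+F/N)+18N$, but we have not determined the second-order term.
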